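# Honest bounds for the tail index of Weibull-type distributions under an unknown amount of contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored $M$-estimator of Gong and Ling takes bounds $d_0\le\alpha\le d_1$ on the Weibull tail coefficient as input. We ask whether these bounds can be learned from the sample when the proportion of outliers is only known not to exceed a fixed level. The upper bound cannot be learned consistently. The lower bound can, and we construct one with finite-sample coverage and optimal accuracy, constants included. On clean data its error has order $1/(\ln n\ln\ln n)$ in the Weibull model with known scale factor, and $1/\ln n$ with unknown scale factor. The order becomes $1/\ln\ln n$ once the left part of the distribution is unspecified. For Weibull-type classes we give the minimax bound explicitly, up to $o(1/(\ln n\ln\ln n))$. It depends on the logarithmic average of the bias function, whereas classical rates depend on its value in the far tail.

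**Keywords:** Weibull tail coefficient; contamination; adaptive confidence bound; censoring; extreme quantile

**Mathematics Subject Classification:** 62G32, 62G35, 62G15

## 1 Introduction

Inference on a tail rests on few observations, so a few outliers can ruin it. Robust point estimators are given by Beran and Schell (2012) and Bhattacharya et al. (2019) for Pareto-type tails. Goegebeur et al. (2015) and Gong and Ling (2018) treat Weibull-type tails
$$1-F(x)=\exp\{-x^\alpha\ell(x)\},\tag{1.1}$$
where $\ell$ is slowly varying and $\alpha>0$ is the Weibull tail coefficient.

Gong and Ling set the left part of the distribution aside, by truncation or censoring, and huberize the score of
$$F_W(x;\alpha)=1-\exp\{-c_0x^\alpha\},\qquad x>0,$$
with $c_0$ given. Their censored estimator also takes two numbers $d_0\le\alpha\le d_1$. For $c_0<1$ these fix the censoring point and the admissible huberization. In their data analysis $d_0$ and $d_1$ are the endpoints of a maximum likelihood interval, which carries no guarantee under contamination.

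*Can $d_0$ and $d_1$ be learned from the contaminated sample itself, and what does it cost to set the left part aside?* The bound $d_0$ also matters in its own right, since it certifies that the tail is light.

The closest work is Luo and Gao (2024). Robust confidence limits for a known contamination level go back to Huber (1968). Luo and Gao introduced intervals that adapt to an unknown level and found their optimal rates in location families. They also showed that no such interval for a Gaussian mean shrinks when the variance is unknown. We borrow their criterion and two of their ideas: scanning over quantiles, and hiding a truncated alternative inside the contamination. Wang et al. (2026) and Ma et al. (2026) study means under other contamination mechanisms. For Pareto-type tails without outliers, honest or conservative inference is studied by Sasaki and Wang (2022), Zhou (2026) and Gösgens et al. (2026). Functionals that admit only one-sided bounds appear in Donoho (1988).

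To our knowledge, the question above has not been treated. Its main difficulty is the infinite-dimensional nuisance $\ell$, over which a least favourable pair of distributions must be found.

For a distribution $F$ on $(0,\infty)$ put
$$q(t)=q_F(t)=\ln F^{\leftarrow}(1-e^{-t}),\qquad w(t)=tq'(t),\qquad t>0.$$
Thus $e^{q(E)}\sim F$ for a standard exponential $E$, and $w\equiv1/\alpha$ for Weibull laws. Fix $c>0$ and a continuous nonincreasing function $B:[c,\infty)\to[0,1)$ with $B(\infty)=0$. We consider three models.

- $\mathcal W_0(\alpha)$ consists of $F_W(\cdot;\alpha)$ with $c_0$ known.
- $\mathcal W_1(\alpha)$ consists of $F_W(\cdot;\alpha)$ for all $c_0>0$.
- $\mathcal W(\alpha)$ consists of all $F$ for which $q$ is locally absolutely continuous on $[c,\infty)$ and
$$|\alpha w(t)-1|\le B(t)\quad\text{for a.e. }t\ge c.$$

Members of $\mathcal W(\alpha)$ satisfy (1.1) and are arbitrary below their $(1-e^{-c})$-quantile. The function $w-1/\alpha$ is the usual bias function. It is $O(\ln t/t)$ for gamma and half-normal laws (Gardes and Girard, 2006).

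Let $N_\epsilon(F)$ be the set of mixtures $(1-\epsilon)F+\epsilon G$, where $G$ is any distribution on $(0,\infty)$. Fix an error probability $\gamma\in(0,1)$ and a tolerated contamination level $\eta\in(0,1)$, and set
$$A=-\ln(1-\eta),\qquad \varphi(t)=-\ln\{\eta+(1-\eta)e^{-t}\}.$$
For the model $\mathcal W$ we assume $\eta<e^{-c}$, so that the modelled part of $F$ outweighs the tolerated contamination. Then $c'=\varphi^{-1}(c)$ is finite.

Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics, and define
$$\mu_i=\sum_{k=n+1-i}^n\frac1k,\qquad z_i=\sqrt{8/\gamma}\,\frac{(i/n)^{3/4}}{(n+1-i)^{1/4}},$$
$$a_i=\mu_i-z_i-A,\qquad b_i=\varphi^{-1}(\mu_i+z_i).$$
Here $b_i=\infty$ if $\mu_i+z_i\ge-\ln\eta$. We put $q(\infty)=\infty$ and $q=-\infty$ on $(-\infty,0]$.

**Lemma 1.1.** *For a random sample from any $P\in N_\eta(F)$, with probability at least $1-\gamma$,*
$$q(a_i)\le\ln X_{i,n}\le q(b_i)\quad\text{for all }i.$$

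Set $I_\pm(s,t)=\int_s^t(1\pm B(z))\,dz/z$.

**Definition 1.1.** The lower bounds for $\mathcal W_0$, $\mathcal W_1$ and $\mathcal W$ are, respectively,
$$L_n^{(0)}=\max_{j:\,a_j>c_0}\frac{\ln(a_j/c_0)}{\ln (X_{j,n}\vee1)},\qquad L_n^{(1)}=\max_{i,j:\,b_i<a_j}\frac{\ln(a_j/b_i)}{\ln(X_{j,n}/X_{i,n})},$$
$$L_n=\max_{i,j:\,c\vee b_i<a_j}\frac{I_-(c\vee b_i,\,a_j)}{\ln(X_{j,n}/X_{i,n})},$$
with $\max\emptyset=0$ and $x/0=\infty$.

Let $\epsilon$ be the actual contamination level, which these bounds do not use, and put
$$T=-\ln(\epsilon+1/n).$$
In Section 2 we show that the three bounds are optimal. The smallest achievable worst-case value of $1-d_0/\alpha$ is asymptotically as follows, with an explicit constant $\kappa_0$.

| Model | Optimal relative error |
|---|---|
| Weibull, $c_0$ known | $A/(T\ln T)$ |
| Weibull, $c_0$ unknown | $A/T$ |
| Weibull above level $c$, that is, $B=0$ | $\ln(c'/c)/\ln T$ |
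| Weibull-type | $\big(\kappa_0+2\int_c^TB(z)\,dz/z\big)/\ln T$ |

In Section 3 we show that $d_1$ cannot be learned, compare with a known contamination level, and derive optimal bounds for extreme quantiles. Section 4 contains the proofs.

## 2 Asymptotic results

A statistic $L$ is an *honest* lower bound for a model if $P\{L\le\alpha\}\ge1-\gamma$ for all $\alpha>0$, all $F$ in the model with coefficient $\alpha$, and all $P\in N_\eta(F)$. Honest upper bounds are defined likewise.

Limits are taken as $n\to\infty$ along an arbitrary sequence $\epsilon=\epsilon_n\to0$. The choice $\epsilon=0$ gives $T=\ln n$.

A sequence of honest lower bounds $\hat L_n$ is *optimal with ratio $r_n+o(\delta_n)$* if, for every $\xi>0$ and every sequence of honest lower bounds $L_n'$,
$$\inf P\{\hat L_n\ge\alpha(r_n-\xi\delta_n)\}\to1,\tag{2.1}$$
$$\liminf_n\ \sup P\{L_n'\le\alpha(r_n+\xi\delta_n)\}\ge1-\gamma.\tag{2.2}$$
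The infimum and supremum run over $\alpha$, over $F$ in the model with coefficient $\alpha$, and over $P\in N_\epsilon(F)$. If they run only over $N_\epsilon(F)$ for one fixed $F$, we say *optimal at $F$*.

We begin with exact Weibull laws.

**Theorem 2.1.** *(i) The bound $L_n^{(0)}$ is honest for $\mathcal W_0$ and optimal with ratio $1-A/(T\ln T)+o(1/(T\ln T))$.*

*(ii) The bound $L_n^{(1)}$ is honest for $\mathcal W_1$ and optimal with ratio $1-A/T+o(1/T)$.*

**Remark 2.1.** The bound $L_n^{(0)}$ uses only the censored data $X_i\vee1$. So with $c_0$ known, censoring at 1 costs nothing, even in the constant. In this model $\ln\ln X$, given $X>1$, forms a location family, so the rate in (i) is of the kind studied by Luo and Gao (2024).

We now turn to Weibull-type laws and the main result. Define
$$R(T)=\max_{c'\le t<T}\frac{I_-(t,T)}{I_+(\varphi(t),T+A)},\qquad \beta(t)=\int_c^tB(z)\frac{dz}z,$$
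$$\kappa_0=\min_{t\ge c'}\Big\{\ln\frac t{\varphi(t)}-\beta(t)-\beta(\varphi(t))\Big\}.$$

**Theorem 2.2.** *The bound $L_n$ is honest for $\mathcal W$ and optimal with ratio $R(T)+o(1/(T\ln T))$. Moreover, $\kappa_0+2\beta(T)\ge A$ for large $T$, and*
$$1-R(T)\sim\frac{\kappa_0+2\beta(T)}{\ln T}.\tag{2.3}$$

**Remark 2.2.** If $B=0$, then $\kappa_0=\ln(c'/c)$ and
$$R(T)=\frac{\ln(T/c')}{\ln((T+A)/c)}.$$
If $B(t)=O(t^{-\rho})$ with $\rho>0$, the error has order $1/\ln T$ whatever the value of $\rho$. Thus the second-order parameter, which governs the rate of Hill-type estimators (Girard, 2004), affects only the constant here.

The slow rate is not confined to a worst case. For $F\in\mathcal W(\alpha)$ put
$$\Lambda_F(T)=\sup_{c\le t<T}\frac{I_-(t,T)}{q(T+A)-q(\varphi(t))}.$$

**Theorem 2.3.** *Let $F\in\mathcal W(\alpha)$ have $q\in C^1(0,\infty)$ and $w>0$.*

*(i) There is $\kappa_F>0$ such that every sequence $L_n'$ of honest lower bounds for $\mathcal W$ satisfies*
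$$\liminf_n\sup_{P\in N_\epsilon(F)}P\{L_n'\le\alpha(1-\kappa_F/\ln T)\}\ge1-\gamma.$$

*(ii) Suppose also that $w$ is nonincreasing and that $\alpha t(q\circ\varphi)'(t)\le1+B(t)$ for $t\ge c$. Then $L_n$ is optimal at $F$ with ratio $\Lambda_F(T)/\alpha+o(1/(T\ln T))$.*

**Remark 2.3.** Every Weibull law satisfies the conditions in (ii). For $B=0$ the optimal error at such a law is asymptotically $\ln(c/\varphi(c))/\ln T$, against $A/T$ in Theorem 2.1(ii). Leaving any fixed lower fraction of the distribution unspecified therefore turns $1/\ln n$ into $1/\ln\ln n$, even on clean Weibull data.

## 3 Robustness

Unlike $d_0$, the bound $d_1$ cannot approach $\alpha$.

**Theorem 3.1.** *Let the sample be drawn without contamination from a law $F$ of the model with coefficient $\alpha$.*

*(i) In the models $\mathcal W_1$ and $\mathcal W$, suppose $\ln X$ has a unimodal density under $F$. For every $n$, every honest upper bound is at least $\alpha/(1-\eta)$ with probability at least $1-\gamma$.*

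*(ii) In $\mathcal W_0$ the same holds with $r_0\alpha$ in place of $\alpha/(1-\eta)$, where $r_0>1$ solves $r\,c_0^{(r-1)(c_0-1)}=1/(1-\eta)$.*

*(iii) In $\mathcal W_1$, and in $\mathcal W$ with $B=0$ and $c\le1$, some honest upper bound is at most $\alpha/(1-\eta)+o_p(1)$ at every Weibull law.*

The next result shows that the averaging of $B$ in (2.3) comes from not knowing $\epsilon$.

**Proposition 3.1.** *If $L_n$ is computed with $\epsilon$ in place of $\eta$, then, uniformly over $F\in\mathcal W(\alpha)$ and $P\in N_\epsilon(F)$, it has coverage at least $1-\gamma$ and*
$$1-L_n/\alpha\le2B(T/4)+O_p(e^{-T/8}).$$

Finally, consider the extreme quantile $x_n=F^\leftarrow(1-e^{-u_n})$ of the uncontaminated law. With $\min\emptyset=\infty$, put
$$U_n=\min_{j:\,c\le a_j\le u_n}X_{j,n}\exp\{I_+(a_j,u_n)/L_n\}.$$

**Theorem 3.2.** *Suppose that $\kappa=\kappa_0+2\beta(\infty)$ is finite, $u_n\ge T$, and $\ln u_n/\ln T\to\theta\in[1,\infty)$. Then $U_n$ is an honest upper bound for $x_n$ in the model $\mathcal W$. For every $\xi>0$ and every sequence $U_n'$ of honest upper bounds,*
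$$\inf P\{\alpha\ln(U_n/x_n)\le\kappa(\theta-1)+\xi\}\to1,$$
$$\liminf_n\ \sup P\{\alpha\ln(U_n'/x_n)\ge\kappa(\theta-1)-\xi\}\ge1-\gamma,$$
*with the infimum and supremum as in (2.1) and (2.2).*

The optimal safety factor is thus $e^{\kappa(\theta-1)/\alpha}$. On clean data it equals one for exceedance probabilities $n^{-C}$, $C\ge1$. It exceeds one for exceedance probabilities $\exp\{-(\ln n)^\theta\}$, $\theta>1$.

## 4 Proofs

Write $\varphi_\epsilon$ and $A_\epsilon$ for $\varphi$ and $A$ with $\epsilon$ in place of $\eta$. Note that $P\in N_\epsilon(F)$ if and only if $P\ge(1-\epsilon)F$ as measures.

**Proof of Lemma 1.1.** Applying this inequality to the two kinds of half-lines gives the quantile bounds of Horowitz and Manski (1995):
$$q_P(\varphi_\epsilon(t))\le q(t)\le q_P(t+A_\epsilon),\qquad P\in N_\epsilon(F).\tag{4.1}$$
We may write $\ln X_{i,n}=q_P(E_{i,n})$, where $E_{i,n}=\sum_{l\le i}E_l/(n+1-l)$ and the $E_l$ are independent standard exponentials.

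For independent centred $Z_l$ and nonincreasing weights $v_i>0$, the inequality of Hájek and Rényi (1955) states that
$$P\Big\{\max_i v_i\Big|\sum_{l\le i}Z_l\Big|\ge x\Big\}\le x^{-2}\sum_iv_i^2\operatorname{Var}Z_i.$$
Take $Z_l=(E_l-1)/(n+1-l)$ and $v_i=1/z_i$. Since
$$\sum_{i=1}^n\Big(\frac n{i(n+1-i)}\Big)^{3/2}\le\sum_{i=1}^n\Big(\frac1i+\frac1{n+1-i}\Big)^{3/2}\le2\sqrt2\sum_{i\ge1}i^{-3/2}<8,$$
we obtain
$$P\{|E_{i,n}-\mu_i|\le xz_i\text{ for all }i\}\ge1-\gamma/x^2.\tag{4.2}$$
Now take $x=1$ and use (4.1) with $\eta$ in place of $\epsilon$. ∎

On the event of Lemma 1.1, each ratio in Definition 1.1 is at most $\alpha$ in its model. For instance, in $\mathcal W$,
$$\ln(X_{j,n}/X_{i,n})\ge q(a_j)-q(c\vee b_i)\ge I_-(c\vee b_i,a_j)/\alpha.$$
So all three bounds are honest.

From now on let $K\to\infty$ with $K\le\sqrt T$, and put $\tau=T-K$ and $S=T+K$.

**Lemma 4.1.** *There is an index $j=j_n$ such that $a_j=\tau-o(1)$ and $P\{\ln X_{j,n}\le q(\tau+A)\}\to1$, uniformly over all $F$ and $P\in N_\epsilon(F)$.*

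*Proof.* Take the largest $j$ with $\mu_j\le\tau+A-1/K$. From $\mu_j\ge\ln\{(n+1)/(n+1-j)\}$ and $ne^{-T}\ge1$ we get $n+1-j\ge e^{K-A}$. Hence $\mu_{j+1}-\mu_j$ and $z_j$ are $o(1/K)$, and $a_j=\tau-o(1)$.

Also $t-\varphi_\epsilon(t)\le\epsilon e^t$, which is at most $e^{A-K}$ at $t=\tau+A$. By (4.2), $E_{j,n}\le\varphi_\epsilon(\tau+A)$ with probability tending to one. Now apply (4.1). ∎

**Lemma 4.2.** *Let $\psi:(0,\infty)\to(0,\infty)$ be continuous, increasing and piecewise $C^1$, and let $\tilde F$ be the law of $e^{q(\psi(E))}$. Both $F$ and $\psi$ may depend on $n$. Suppose that*
$$e^{t-\psi(t)}\psi'(t)\ge1-\eta\quad\text{for a.e. }t\in J=[e^{-S},S].\tag{4.3}$$
*Then there are $P\in N_\epsilon(F)$ and $\tilde P\in N_\eta(\tilde F)$ whose $n$-fold products have total variation distance $o(1)$.*

*In particular, if $\tilde F$ belongs to the model and has coefficient $\lambda$, every honest lower bound satisfies $P\{L_n'\le\lambda\}\ge1-\gamma-o(1)$.*

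*Proof.* Define the measure
$$M=(1-\eta)\Pr\{e^{q(\psi(E))}\in\cdot\,,\ E\in J\}.$$
By (4.3) and a change of variables, $M\le F$. The remainder $H=F-M$ has mass $|H|\ge\eta$. Let $p=\Pr\{E\notin J\}\le2e^{-S}$, and let $V$ be the law of $e^{q(\psi(E))}$ given $E\notin J$. Put
$$P_s=M+(1-s)H+s|H|V,\qquad 0\le s\le1.$$
Then $P_s\ge(1-s)F$. If $s\ge p/\eta$, then also $P_s\ge M+(1-\eta)pV=(1-\eta)\tilde F$.

Take $P=P_\epsilon$ and $\tilde P=P_{\epsilon\vee(p/\eta)}$. Their distance is at most $(p/\eta-\epsilon)_+$. This is $o(1/n)$ because $p\le2e^{-K}(\epsilon+1/n)$. ∎

**Proof of Theorem 2.1.** Here $q(t)=\alpha^{-1}\ln(t/c_0)$. By Lemma 4.1, with probability tending to one,
$$\frac{L_n^{(0)}}\alpha\ge\frac{\ln(a_j/c_0)}{\ln((\tau+A)/c_0)}=1-\frac{A+o(1)}{T\ln T}.$$

For (ii), let $\sigma=e^{-\tau}$ and $i=\lceil n\sigma\rceil\ge e^K$. Then $\mu_i\sim\sigma$, $z_i=O(\sigma i^{-1/4})$ and $A_\epsilon=o(\sigma)$. Hence $b_i\sim\sigma/(1-\eta)$. By (4.1) and (4.2), $\ln X_{i,n}\ge q(\sigma(1+o_p(1)))$. Therefore
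$$\frac{L_n^{(1)}}\alpha\ge\frac{\ln(\tau/\sigma)-A+o(1)}{\ln(\tau/\sigma)+o_p(1)}=1-\frac{A+o_p(1)}T.$$
This proves (2.1) in both cases.

For (2.2), fix $0<A'<A$ and take $\psi(t)=s(t/s)^r$. Then $\tilde F$ is Weibull with coefficient $\alpha/r$, and it has the same $c_0$ if $s=c_0$.

- For (i), choose $s=c_0$ and $r=1+A'/(T\ln T)$. Uniformly on $J$, $\psi'\ge1-o(1)$ and $\psi(t)-t\le A'+o(1)$.
- For (ii), choose $s=S$ and $r=1+A'/T$. On $J$, $\psi(t)\le t$ and $\psi'\ge(e^{-S}/S)^{r-1}=e^{-A'+o(1)}$.

In both cases (4.3) holds for large $n$. Apply Lemma 4.2 and let $A'\uparrow A$. ∎

For the Weibull-type model we need some facts about $\varphi$. Let $k(t)=t/(e^t-1)$. This function is decreasing, and
$$g(t)=-tk'(t)/k(t)=t/(1-e^{-t})-1$$
is positive and increasing. We have $1-e^{-\varphi(t)}=(1-\eta)(1-e^{-t})$ and $\varphi(t)\le(1-\eta)t$. Logarithmic differentiation gives
$$\nu(t):=\frac{t\varphi'(t)}{\varphi(t)}=\frac{k(t)}{k(\varphi(t))}<1.$$
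Since $t\nu'/\nu=\nu g(\varphi)-g(t)<0$ and $\varphi$ is bounded, $\nu$ decreases to zero. Fix $t^*\ge c'$ with $2\nu(t^*)<1-B(c)$.

**Lemma 4.3.** *Let $F\in\mathcal W(\alpha)$.*

*(a) We have $\alpha R(T)\le\Lambda_F(T)\le\alpha$ and $R(T)\to1$.*

*(b) For $T>t^*$, the suprema defining $\Lambda_F(T)$ and $R(T)$ may be restricted to $t\le t^*$.*

*(c) If $K\to\infty$ slowly enough, then $\Lambda_F(T\pm K)=\Lambda_F(T)+o(\alpha/(T\ln T))$ uniformly in $F$, and $R(T\pm K)=R(T)+o(1/(T\ln T))$.*

*Proof.* Put $D_t(s)=q(s+A)-q(\varphi(t))$. Then $\alpha D_t(s)\ge I_-(t,s)$, and $\alpha D_t(s)\le I_+(\varphi(t),s+A)$ for $t\ge c'$. Together with $\beta(T)=o(\ln T)$, this gives (a).

The quantity $\alpha R$ is $\Lambda_F$ for the formal choice $\alpha w=1+B$ on $[c,\infty)$ and $q=-\infty$ on $(0,c)$. The arguments below cover this choice too.

For $0\le\lambda\le\alpha$ and a.e. $t\ge t^*$,
$$t\frac d{dt}\{I_-(t,T)-\lambda D_t(T)\}=-(1-B(t))+\lambda w(\varphi(t))\nu(t)<0.\tag{4.4}$$
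Taking $\lambda=I_-(t^*,T)/D_{t^*}(T)$ proves (b).

For $s,s'\in[T-K,T+K]$ and $c\le t\le t^*$,
$$I_-(t,s')-\Lambda_F(s)D_t(s')\le\int_s^{s'}\Big\{\frac{1-B(z)}z-\frac{\Lambda_F(s)w(z+A)}{z+A}\Big\}dz.$$
By (a) and $B(\infty)=0$, the right side is at most $\omega(T)K/T$ in absolute value, where $\omega(T)\to0$ depends neither on $F$ nor on $K\le\sqrt T$. Also $D_t(s')\ge(\ln T)/(2\alpha)$ for large $T$. Hence
$$\Lambda_F(s')-\Lambda_F(s)\le\frac{2\alpha\,\omega(T)K}{T\ln T}.$$
Exchange $s$ and $s'$, and choose $K$ with $K\omega(T)\to0$. ∎

We fix such a $K$. The next lemma is the key step. It builds a heavier-tailed law that has equality in (4.3) up to a level $t_1$ and follows the lower edge of the class from there on. The definition of $\Lambda_F$ involves only two half-lines, but the lemma gives domination on every Borel set.

**Lemma 4.4.** *Let $c\le t_1<S$. Suppose $q$ is continuous and increasing with $q(\infty)=\infty$, and $w$ is continuous, positive and nonincreasing on $[\varphi(t_1),\infty)$. Let*
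$$\lambda=\frac{I_-(t_1,S)}{q(S+A)-q(\varphi(t_1))},$$
*and assume $\lambda w(\varphi(t_1))\nu(t_1)\le1-B(t_1)$. Define*
$$\tilde q(t)=\begin{cases}q(\varphi(t)),&t\le t_1,\\ q(\varphi(t_1))+I_-(t_1,t)/\lambda,&t\ge t_1.\end{cases}$$
*Then $\psi=q^{-1}\circ\tilde q$ satisfies (4.3).*

*Proof.* On $(0,t_1)$ we have $\psi=\varphi$, and (4.3) holds with equality.

On $[t_1,\infty)$ the function $1-B-\lambda w(\varphi)\nu$ is nondecreasing, hence nonnegative. Thus $\tilde q\ge q\circ\varphi$, that is, $\psi\ge\varphi$. Moreover $\psi(S)=S+A$, and
$$m(t):=\frac{t\psi'(t)}{\psi(t)}=\frac{1-B(t)}{\lambda w(\psi(t))}$$
is nondecreasing, with $m(t_1)\ge\nu(t_1)$. Since $\psi\ge\varphi$,
$$e^{t-\psi}\psi'=m\,\frac{k(\psi)}{k(t)}\,\frac{1-e^{-\psi}}{1-e^{-t}}\ge(1-\eta)\,m\,\frac{k(\psi)}{k(t)}.\tag{4.5}$$
Fix $t\in(t_1,S]$. There are three cases.

*Case 1: $m(t)<1$.* On $[t_1,t]$ we have $m<1$, so $\psi(s)/s$ decreases and $\psi(s)<s$. Consequently
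$$s\frac d{ds}\ln\frac{k(\psi(s))}{k(s)}=g(s)-m(s)g(\psi(s))>0.$$
It follows that $m(t)k(\psi(t))/k(t)\ge m(t_1)/\nu(t_1)\ge1$, and (4.5) gives (4.3).

*Case 2: $m(t)\ge1$ and $\psi(t)\le t$.* Since $k$ decreases, (4.5) again gives (4.3).

*Case 3: $m(t)\ge1$ and $\psi(t)>t$.* On $[t,S]$ we have $m\ge1$, so $\psi(s)/s\ge1$ and $\psi'(s)\ge1$. Therefore $\psi(t)-t\le\psi(S)-S=A$, and $e^{t-\psi}\psi'\ge e^{-A}=1-\eta$. ∎

**Proof of Theorem 2.2.** *Attainment.* Let $F\in\mathcal W(\alpha)$ and $P\in N_\epsilon(F)$. For $t\in[c,t^*]$ take the smallest $i$ with $\mu_i\ge\varphi(t)+T^{-2}$. Then $\mu_i$ is bounded, so $n+1-i$ is of order $n$. Hence $\mu_i-\mu_{i-1}$, $z_i$ and $A_\epsilon$ are all $O(e^{-T/4})$, and $b_i=t+O(T^{-2})$.

By (4.1) and (4.2), with probability tending to one, $\ln X_{i,n}\ge q(\varphi(t))$ for all such $t$ simultaneously. Take $j$ from Lemma 4.1. By Lemma 4.3, with probability tending to one uniformly in $F$ and $P$,
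$$L_n\ge\sup_{c\le t\le t^*}\frac{I_-(t,\tau)-o(1/T)}{q(\tau+A)-q(\varphi(t))}=\Lambda_F(T)-o\Big(\frac\alpha{T\ln T}\Big).\tag{4.6}$$
Since $\Lambda_F\ge\alpha R$, this proves (2.1).

*The least favourable pair.* Let $t_1\in[c',t^*]$ attain $R(S)$, and put $\lambda=\alpha R(S)\le\alpha$. The function
$$f(t)=1-B(t)-R(S)\{1+B(\varphi(t))\}\nu(t),\qquad t\ge c',$$
is continuous and nondecreasing. The function $I_-(t,S)-R(S)I_+(\varphi(t),S+A)$ has derivative $-f(t)/t$ and is maximal at $t_1$. Hence $f(t_1)\ge0$, and $f\le0$ on $[c',t_1)$.

Let $\tilde q$ solve $\lambda t\tilde q'(t)=1-B(t\vee c)$ on $(0,\infty)$. The corresponding law $\tilde F$ belongs to $\mathcal W(\lambda)$. Define a continuous $q$, and with it $F$, by
$$q(\varphi(t))=\tilde q(t)\quad(t\le t_1),\qquad \alpha sq'(s)=1+B(s)\quad(s>\varphi(t_1)).$$
For $s=\varphi(t)$ with $c'\le t<t_1$,
$$1-B(s)\le1-B(t)\le\frac{1-B(t)}{R(S)\nu(t)}=\alpha w(s)\le1+B(s),$$
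where the last step is $f(t)\le0$. Thus $F\in\mathcal W(\alpha)$.

Since $f(t_1)\ge0$, Lemma 4.4 applies to $q$, with these same $\lambda$ and $\tilde q$. Lemmas 4.2 and 4.3(c) now give (2.2).

*Expansion of $R$.* Let $\chi(t)$ be the expression minimized in the definition of $\kappa_0$. For $t\ge t^*$,
$$t\chi'(t)=1-B(t)-\{1+B(\varphi(t))\}\nu(t)>0,$$
so the minimum is attained in $[c',t^*]$. Uniformly on this interval, $I_+(\varphi(t),T+A)\sim\ln T$ and
$$I_+(\varphi(t),T+A)-I_-(t,T)=\chi(t)+2\beta(T)+O(1/T).$$
Finally, $\chi(t)+2\beta(T)\ge\ln(t/\varphi(t))\ge A$ for $t\le T$. This proves (2.3). ∎

**Proof of Theorem 2.3.** (i) Fix $0<\delta<q(c)-q(c/2)$. For $t\ge c$ put
$$\tilde q(t)=q(t)-\delta\,\frac{q(S)-q(t)}{q(S)-q(c)},\qquad\psi(t)=q^{-1}(\tilde q(t)),$$
and let $\psi(t)=t\psi(c)/c$ for $t<c$. Then $\tilde F\in\mathcal W(\alpha/r)$, where
$$r=1+\frac\delta{q(S)-q(c)}=1+\frac{\alpha\delta+o(1)}{\ln T}.$$

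Since $w(t)\to1/\alpha$, the function $w$ has a positive infimum $w_*$ on $[c/2,\infty)$ and is uniformly continuous there in $\ln t$. On $(0,S]$ we have $0\le\ln(t/\psi(t))\le\delta/w_*$. Also $\psi'=\psi/t$ on $(0,c)$, and
$$\psi'(t)=r\,\frac{\psi(t)}t\,\frac{w(t)}{w(\psi(t))},\qquad c<t\le S.$$
So (4.3) holds for a sufficiently small $\delta$ that does not depend on $n$. Lemma 4.2 gives the claim with $\kappa_F=\alpha\delta/2$.

(ii) Attainment is (4.6). For the converse, let $t_1\in[c,t^*]$ attain $\lambda=\Lambda_F(S)$. The function $f=1-B-\lambda w(\varphi)\nu$ is continuous and nondecreasing. The identity in (4.4) now holds for all $t\ge c$. It shows that $f(t_1)\ge0$, and that $f\le0$ on $[c,t_1)$.

Take $\tilde q$ from Lemma 4.4. On $[c,t_1)$,
$$1-B(t)\le\lambda t\tilde q'(t)\le\alpha t(q\circ\varphi)'(t)\le1+B(t),$$
while $\lambda t\tilde q'(t)=1-B(t)$ beyond $t_1$. Hence $\tilde F\in\mathcal W(\lambda)$. Lemmas 4.2 and 4.3(c) finish the proof. ∎

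**Proof of Theorem 3.1.** (i) Let $f$ be the density of $\ln X$ and $y_0$ a mode. Let $\tilde F$ be the law of $\exp\{y_0+(1-\eta)(\ln X-y_0)\}$. It belongs to the same model, with coefficient $\alpha/(1-\eta)$. On the logarithmic scale its density $\tilde f$ satisfies
$$(1-\eta)\tilde f(y)=f\Big(y_0+\frac{y-y_0}{1-\eta}\Big)\le f(y).$$
Thus $F\in N_\eta(\tilde F)$, and honesty gives the claim.

(ii) At $y=\alpha\ln x$, the ratio of the densities of $F_W(\cdot;r\alpha)$ and $F_W(\cdot;\alpha)$ is
$$r\exp\int_y^{ry}(1-c_0e^s)\,ds.$$
For $r>1$, only values of $s$ between $0$ and $-\ln c_0$ contribute positively to this oriented integral. They occupy a length at most $(r-1)|\ln c_0|$ of the range of integration, and there $|1-c_0e^s|\le|1-c_0|$. So the ratio is at most $r\,c_0^{(r-1)(c_0-1)}$, and $F\in N_\eta(F_W(\cdot;r_0\alpha))$.

(iii) Let $h=n^{-1/4}$ and
$$p_n=(1-\eta)e^{-1}(1-e^{-h})-\sqrt{2\ln(2/\gamma)/n}.$$
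Let $\Delta_n$ be the smallest length of a closed interval containing at least $np_n$ of the $\ln X_i$. The upper bound is $\ln(1+h)/\Delta_n$.

The interval $[q(1),q(1+h)]$ has length $\ln(1+h)/\alpha$. Under any $P\in N_\eta(F)$ it contains $\ln X$ with probability at least $(1-\eta)e^{-1}(1-e^{-h})$. By Massart (1990), the empirical distribution function deviates by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$. So the bound is honest.

Under a Weibull law the density of $\ln X$ is at most $\alpha/e$. Hence
$$\alpha\Delta_n/e\ge p_n-O_p(n^{-1/2})=(1-\eta+o_p(1))\,h/e,$$
which gives the claim. ∎

**Proof of Proposition 3.1.** Coverage follows from Lemma 1.1 with $\epsilon$ in place of $\eta$. Take the smallest $i$ and $j$ with $\mu_i\ge T/4$ and $\mu_j\ge T/2$. Then $n+1-j\ge e^{T/2-1}$, so $z_i$ and $z_j$ are $O(e^{-T/8})$. Also $\epsilon e^{T/2}\le e^{-T/2}$. By (4.1) and (4.2),
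$$\frac{L_n}\alpha\ge\frac{I_-(T/4,T/2)-O(e^{-T/8})}{I_+(T/4,T/2)+O_p(e^{-T/8})}\ge1-2B(T/4)-O_p(e^{-T/8}).\qquad∎$$

**Proof of Theorem 3.2.** On the event of Lemma 1.1 we have $L_n\le\alpha$. Hence, for every admissible $j$,
$$q(u_n)\le q(a_j)+I_+(a_j,u_n)/\alpha\le\ln X_{j,n}+I_+(a_j,u_n)/L_n.$$
So $U_n$ is honest.

With $j$ from Lemma 4.1, and with probability tending to one,
$$\alpha\ln(U_n/x_n)\le I_+(a_j,\tau+A)+(\alpha/L_n)I_+(a_j,u_n)-I_-(a_j,u_n).$$
The first term tends to zero. Both $I_\pm(a_j,u_n)$ equal $(\theta-1+o(1))\ln T$, and their difference tends to zero because $\beta(\infty)<\infty$. Theorem 2.2 gives $\alpha/L_n\le1+(\kappa+o_p(1))/\ln T$. The first limit follows.

For the second, take the least favourable pair from the proof of Theorem 2.2. Since $\tilde q(S)=q(S+A)$,
$$\alpha\{\tilde q(u_n)-q(u_n)\}=\frac{I_-(S,u_n)}{R(S)}-I_+(S+A,u_n)\to\kappa(\theta-1),$$
where the integrals are oriented. An honest $U_n'$ is at least $e^{\tilde q(u_n)}$ with probability at least $1-\gamma$ under the law $\tilde P$ of Lemma 4.2. The same event therefore has probability at least $1-\gamma-o(1)$ under the corresponding $P\in N_\epsilon(F)$. ∎
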